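# HÖLDER CONTINUITY OF THE MINIMAL TIME PROJECTION: THE BEST EXPONENT IN A BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimal time problem with a constant bounded convex dynamics in an infinite-dimensional real Banach space $X$. Let $0<\theta\le1$. We prove that some dynamics has single-valued, pointwise $\theta$-Hölder minimal time projections onto all compact convex sets if and only if $X$ has an equivalent $p$-smooth norm and an equivalent $q$-convex norm with $p/q\ge\theta$. In that case one dynamics gives a uniform $\theta$-Hölder estimate, at bounded distance from the target, for all closed convex sets. The estimate extends to convex target functions that are Lipschitz on their domains with a given constant $L<1$. For the proof we show that two such norms can always be replaced by a single norm that is both $p$-smooth and $q$-convex. This answers a question of Pisier.

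**Key words.** minimal time projection, infimal convolution, metric projection, Hölder continuity, uniform convexity, uniform smoothness, martingale

**AMS subject classifications.** Primary, 49J52, 46B03, 41A65; Secondary, 46B20, 60G42

## 1. Introduction

Let $X$ be an infinite-dimensional real Banach space. By a *dynamics* we mean a closed bounded convex set $G\subset X$ with $0\in\operatorname{int}G$. Given a proper lower semicontinuous (lsc) *target function* $f:X\to\mathbb R\cup\{+\infty\}$ and a point $x\in X$, consider the problem

$$\text{Minimize } t+f(x-tu)\quad\text{over } t\ge0,\ u\in G. \tag{1.1}$$

Let $\rho_G$ be the Minkowski functional of $G$. The value of (1.1) and the set of endpoints of its optimal trajectories are

$$T_f(x)=\inf_{y\in X}\big(f(y)+\rho_G(x-y)\big),\qquad \Pi_f(x)=\operatorname{Argmin}\big(f+\rho_G(x-\cdot)\big).$$

The mapping $\Pi_f$ is the *minimal time projection*. We write $\Pi_C$ when $f$ is the indicator function of a nonempty closed set $C$.

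Ivanov and Thibault [9, Theorem 5.2] treated the case where $G$ is the unit ball of a Hilbert space and $f$ is semiconvex and $\frac12$-Lipschitz on its domain. They proved that $\Pi_f$ is single-valued near $\operatorname{dom}f$ and locally Lipschitz there, outside the closure of $\operatorname{dom}f$. We ask how much of this stability can be obtained in other spaces when the dynamics is chosen as favorably as possible.

For convex targets we give an exact answer on the Hölder scale. Given $0<\theta\le1$, consider the following condition, whose terms are recalled in section 2.

> $(\mathrm H_\theta)$ There are $1<p\le2\le q<\infty$ with $p/q\ge\theta$ such that $X$ has an equivalent $p$-smooth norm and an equivalent $q$-convex norm.

Our main result is Theorem 6.3. If $(\mathrm H_\theta)$ holds, then for a suitable dynamics the projections onto all closed convex sets are uniformly $\theta$-Hölder at bounded distance from the set. If $(\mathrm H_\theta)$ fails, then for every dynamics, symmetric or not, the projection onto some compact convex set is multivalued or fails to be $\theta$-Hölder at some point. Thus the ratio $p/q$, familiar from upper estimates for particular norms, is an obstruction in every Banach space. The result also decides when the critical exponent is attained.

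The paper is organized as follows. Section 2 contains notation and a discussion of earlier work. In section 3 we merge the two norms in $(\mathrm H_\theta)$ into one without changing the exponents. Section 4 derives the Hölder estimate, which also covers nonconvex targets at points whose optimal trajectories can be prolonged. Section 5 shows how averaging along a martingale turns a monotonicity inequality for a convex function into a uniformly convex norm of a prescribed power type. In section 6 we obtain that inequality from the Hölder property of projections and prove the main theorem.

## 2. Preliminaries

We write $\mathbb B_X$ for the closed unit ball, $B(x,r)=x+r\mathbb B_X$, $\partial$ for the subdifferential of convex analysis, and $p'=p/(p-1)$. The second difference of a function $F$ is

$$\Delta F(z,e):=F(z+e)+F(z-e)-2F(z).$$

We identify a singleton with its element. A single-valued mapping $P$ is *$\theta$-Hölder at $x$* if

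$$\limsup_{x'\to x}\frac{\|P(x')-P(x)\|}{\|x'-x\|^\theta}<\infty .$$

A dynamics is *strictly convex* if its boundary contains no nontrivial segment. This holds exactly when $\Pi_C$ is single-valued for all compact convex $C$. For the necessity, note that $\Pi_{-S}(0)=-S$ for any segment $S\subset\operatorname{bd}G$.

Let $1<p,q<\infty$. A norm is *$p$-smooth*, respectively *$q$-convex*, if for some $K,c>0$

$$\|u+e\|+\|u-e\|-2\le K\|e\|^p,\quad\text{respectively}\quad 2-\|u+u'\|\ge c\|u-u'\|^q, \tag{2.1}$$

for all unit vectors $u,u'$ and all $e$. In dimension at least two this forces $p\le2$, respectively $q\ge2$. A space with such an equivalent norm is called *$p$-smoothable*, respectively *$q$-convexifiable*. We use three classical facts.

* A space is superreflexive if and only if it is $q$-convexifiable for some $q$. It is then reflexive and $p$-smoothable for some $p$ [17].
* A norm is $p$-smooth ($q$-convex) if and only if its dual norm is $p'$-convex ($q'$-smooth) [12].
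* Let $p\le 2\le q$. A space is $p$-smoothable, respectively $q$-convexifiable, if and only if (2.2), respectively (2.3), holds with some $K_0$ for all martingales $0=M_0,M_1,\dots,M_n$ with values in it [17]:

$$\mathbb E\|M_n\|^p\le K_0\sum_k\mathbb E\|M_k-M_{k-1}\|^p, \tag{2.2}$$

$$\sum_k\mathbb E\|M_k-M_{k-1}\|^q\le K_0\,\mathbb E\|M_n\|^q. \tag{2.3}$$

All probability spaces in this paper are finite. By the last fact, a space and its closed hyperplanes admit the same exponents $p\le2\le q$. For superreflexive $X$ we put

$$p(X):=\sup\{p: X\text{ is $p$-smoothable}\},\qquad q(X):=\inf\{q: X\text{ is $q$-convexifiable}\}.$$

When $G=\mathbb B_X$, the mapping $\Pi_C$ is the metric projection. Estimates of its modulus of continuity through the moduli of convexity and smoothness are due to Björnestål [5] for subspaces; see [20] for convex sets and [4, 8] for prox-regular and weakly convex sets. They lead to the exponent $p/q$ when *one and the same* norm is $p$-smooth and $q$-convex. Asplund's averaging [1] combines a uniformly smooth norm with a uniformly convex one, but is not known to preserve the exponents. Whether they can be preserved is asked by Pisier [18, Chapter 10]. For $p=q=2$ the answer is positive by Kwapień's theorem [11], since the space is then isomorphic to a Hilbert space. We know of no earlier general answer.

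In the converse direction, a reflexive space with Lipschitz metric projections onto all closed subspaces is isomorphic to a Hilbert space, by [13] and [14]. That argument linearizes the projection, so it applies neither to $\theta<1$ nor to compact sets. Fabian [7] gave pointwise characterizations of Hilbert spaces in terms of Lipschitz smoothness. A badly chosen dynamics can have non-Lipschitz projections even in $\mathbb R^3$ [3], which is why we optimize over $G$.

Given a martingale $M_0,\dots,M_n$ and $a>0$, its *exit times at radius $a$* are

$$\tau_0=0,\qquad \tau_{l+1}=\min\big(\{k>\tau_l:\|M_k-M_{\tau_l}\|\ge a\}\cup\{n\}\big).$$

We put $V_l=M_{\tau_{l+1}}-M_{\tau_l}$ and call $\tau_{l+1}$ a *true exit* if $\|V_l\|\ge a$. The number of true exits is denoted by $J_a(M)$. At most $J_a(M)+1$ of the vectors $V_l$ are nonzero.

The following standard device turns functions into norms.

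**Lemma 2.1.** *Let $\Phi$ be convex and Lipschitz on $B=\delta\mathbb B_X$, with $\inf_{\|x\|=\delta/2}\Delta\Phi(0,x)>0$. There is an equivalent norm $N$ with the following properties.*

(a) *If $\Delta\Phi(z,e)\ge c\|e\|^q$ whenever $z\pm e\in B$, where $c>0$, then $N$ is $q$-convex.*

(b) *If $\Delta\Phi(z,e)\le K\|e\|^p$ whenever $z\pm e\in B$, then $N$ is $p$-smooth.*

Note that the assumption in (a) implies the condition on the infimum.

*Proof.* The function $\Psi=\Delta\Phi(0,\cdot)$ is even, convex, and Lipschitz, with $\Psi(0)=0$. Moreover, $\Delta\Psi(z,e)=\Delta\Phi(z,e)+\Delta\Phi(-z,e)$. For small $h>0$ the set $D=\{\Psi\le h\}$ is a neighborhood of $0$ contained in $\frac12B$. Let $N=\rho_D$.

(a) If $u,u'\in D$, then $\Psi(\frac{u+u'}2)\le h-c_1\|u-u'\|^q$. Hence $D$ contains the ball of radius $c_2\|u-u'\|^q$ about $\frac{u+u'}2$, and $N(\frac{u+u'}2)\le1-c_3\|u-u'\|^q$.

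(b) Let $N(u)=1$ and $u^*\in\partial\Psi(u)$, so that $\langle u^*,u\rangle\ge\Psi(u)=h$. For small $w\in\ker u^*$ we have $\Psi(u-w)\ge h$, and hence $\Psi(u+w)\le h+2K\|w\|^p$. Convexity gives $N\le\max\{1,\Psi/h\}$ on $B$, so $N(u+w)\le1+2K\|w\|^p/h$.

Write a small vector $e$ as $su+w$ with $w\in\ker u^*$. Then $|s|+\|w\|\le K_1\|e\|$, and

$$N(u\pm e)=(1\pm s)\,N\Big(u\pm\frac w{1\pm s}\Big)\le1\pm s+K_2\|e\|^p ,$$

with constants independent of $u$. Adding the two inequalities proves the claim for small $e$. For the remaining $e$ use $\Delta N(u,e)\le2N(e)$. ∎

## 3. A norm that is both $p$-smooth and $q$-convex

We first compare two martingale couplings of the same pair of laws. The proof splits a stationary Markov chain into a forward and a backward martingale. This idea is due to Lyons and Zheng [15] and was used in Banach spaces by Naor, Peres, Schramm, and Sheffield [16]. Exits are counted as in the variational inequalities of [19]. Passing to Markov chains by duality, as we do afterwards, is in the spirit of Ball [2].

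**Lemma 3.1.** *Let $X$ be $p$-smoothable and $q$-convexifiable. There is $K$ with the following property. Let $(Z,W)$ and $(Z',W')$ be random pairs in $\mathbb B_X\times\mathbb B_X$ with $\mathbb E(W|Z)=Z$ and $\mathbb E(W'|Z')=Z'$. If $Z,Z'$ have the same law and $W,W'$ have the same law, then*

$$\mathbb E\|W-Z\|^q\le K\,\mathbb E\|W'-Z'\|^p .$$

*Proof.* Since the marginals agree, there is a Markov chain $Z_0,W_1,Z_1,\dots,W_n,Z_n$ in which each $(Z_{k-1},W_k)$ has the law of $(Z,W)$ and each $(Z_k,W_k)$ has the law of $(Z',W')$. Put

$$M_k=\sum_{j\le k}(W_j-Z_{j-1}),\qquad N_k=\sum_{j\le k}(W_j-Z_j),\qquad \widetilde N_k=N_n-N_{n-k}.$$

By the Markov property, $M$ is a martingale for the filtration $\sigma(Z_0,W_1,\dots,Z_k)$. The reversed chain is also Markov, so $\widetilde N$ is a martingale for the filtration $\sigma(Z_n,W_n,\dots,Z_{n-k})$. Both have increments of norm at most $2$, and

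$$M_k-N_k=Z_k-Z_0. \tag{3.1}$$

Let $\tau_l$ be the exit times of $M$ at radius $4$, so that $\|V_l\|\le6$. Apply (2.3) to each martingale $(M_{k\wedge\tau_{l+1}}-M_{k\wedge\tau_l})_k$ and sum over $l$. This gives

$$n\,\mathbb E\|W-Z\|^q\le K_0\sum_l\mathbb E\|V_l\|^q\le 6^qK_0\big(1+\mathbb EJ_4(M)\big). \tag{3.2}$$

In the same way, (2.2) applied between the exit times of $\widetilde N$ at radius $1$ gives

$$\mathbb EJ_1(\widetilde N)\le K_0\,n\,\mathbb E\|W'-Z'\|^p. \tag{3.3}$$

We claim that $J_4(M)\le J_1(\widetilde N)$ on every path. Let $\tau_{l+1}$ be a true exit of $M$, and put $i=n-\tau_{l+1}$ and $j=n-\tau_l$. By (3.1), $\|\widetilde N_j-\widetilde N_i\|\ge2$. Therefore $(i,j]$ contains a true exit of $\widetilde N$, since otherwise $\widetilde N_i$ and $\widetilde N_j$ would lie in one open ball of radius $1$. These intervals are disjoint for different $l$, which proves the claim.

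Combine the claim with (3.2) and (3.3), divide by $n$, and let $n\to\infty$. The lemma follows with $K=6^qK_0^2$. ∎

**Theorem 3.2.** *Let $1<p\le2\le q<\infty$. If $X$ has an equivalent $p$-smooth norm and an equivalent $q$-convex norm, then it has an equivalent norm that is both $p$-smooth and $q$-convex.*

*Proof.* With $K$ from Lemma 3.1, we look for $\Phi:\mathbb B_X\to[0,K]$ such that

$$\|e\|^q\le\Delta\Phi(z,e)\le K\|e\|^p\qquad\text{whenever } z\pm e\in\mathbb B_X. \tag{3.4}$$

For finitely many pairs $(z_i,e_i)$, (3.4) is a finite system of linear inequalities in the values of $\Phi$. Suppose that it has no real solution. By the Farkas lemma there are $\mu_i,\nu_i\ge0$ with $\sum_i(\mu_i+\nu_i)=1$ such that

$$\sum_i\mu_i\Delta\Phi(z_i,e_i)=\sum_i\nu_i\Delta\Phi(z_i,e_i)\quad\text{for every function }\Phi, \tag{3.5}$$

$$\sum_i\mu_i\|e_i\|^q>K\sum_i\nu_i\|e_i\|^p. \tag{3.6}$$

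Let $(Z,W)$ have the law

$$\sum_i\Big(\frac{\mu_i}2\delta_{(z_i,z_i+e_i)}+\frac{\mu_i}2\delta_{(z_i,z_i-e_i)}+\nu_i\delta_{(z_i,z_i)}\Big),$$

and define $(Z',W')$ by interchanging $\mu_i$ and $\nu_i$. Both pairs satisfy the martingale condition, and $Z,Z'$ have the same law. Since $\mathbb E\Phi(W)=\mathbb E\Phi(Z)+\frac12\sum_i\mu_i\Delta\Phi(z_i,e_i)$, equality (3.5) says that $W,W'$ have the same law. Thus (3.6) contradicts Lemma 3.1, and every finite system is solvable.

The solution can be taken with values in $[0,K]$. To see this, let $E$ be the set of points $z_i,z_i\pm e_i$. Enlarge the system by the pairs $(-z_i,e_i)$ and $(0,x)$, $x\in E$, and let $\Phi_0$ solve the enlarged system. The function equal to $\frac12\Delta\Phi_0(0,\cdot)$ on $E$ and to $0$ elsewhere solves the original system and has the required values.

By compactness of $[0,K]^{\mathbb B_X}$, some $\Phi$ satisfies all of (3.4). Being bounded and midpoint convex on $\mathbb B_X$, it is convex and Lipschitz on $\frac12\mathbb B_X$. Lemma 2.1 completes the proof. ∎

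## 4. Hölder property of the minimal time projection

The next estimate adapts the known ones for sets [5, 8, 20] to target functions. It does not require convexity of $f$.

**Proposition 4.1.** *Let the norm of $X$ be $p$-smooth and $q$-convex, and let $G=\mathbb B_X$, $0\le L<1$, and $0<\lambda\le1$. There is $K$ with the following property. If $f$ is $L$-Lipschitz on $\operatorname{dom}f$ and $y\in\Pi_f(x+\lambda(x-y))$, then $\Pi_f(x)=\{y\}$ and*

$$\|y'-y\|\le K\big(\|x'-x\|+\|x-y\|^{1-p/q}\|x'-x\|^{p/q}\big)\quad\forall x'\in X,\ y'\in\Pi_f(x'). \tag{4.1}$$

*Proof.* The function $T=T_f$ is finite and $1$-Lipschitz. If $y\in\Pi_f(\bar x)$ and $v\in[y,\bar x]$, then

$$T(v)\ge T(\bar x)-\|\bar x-v\|=f(y)+\|v-y\|,$$

so $y\in\Pi_f(v)$. In particular $y\in\Pi_f(x)$. Uniqueness will follow from (4.1) with $x'=x$.

Put $h=x'-x$, $t=\|x-y\|$, $t'=\|x'-y'\|$, and $\eta=(1-L)/4$. We have

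$$|t-t'|\le\|h\|+L\|y-y'\|,\qquad \|y-y'\|\le\|h\|+t+t'. \tag{4.2}$$

Hence $(1-L)\|y-y'\|\le2\|h\|+2t$, which proves (4.1) when $\|h\|\ge\eta t$.

Suppose that $\|h\|<\eta t$. Then (4.2) gives $t'\ge\eta t$. Put $u=(x-y)/t$, $u'=(x'-y')/t'$, and $s=\lambda\eta t/2$. By the first observation,

$$\begin{aligned}T(x)+2s=T(x+2su)&\le T(x'-2su')+\|2su+2su'-h\|\\&\le T(x')-2s+\|su-h\|+s\|u+u'\|+s,\end{aligned}$$

and

$$T(x')\le T(x-su)+\|su+h\|=T(x)-s+\|su+h\|.$$

Adding these inequalities and dividing by $s$, we obtain

$$2-\|u+u'\|\le\|u+h/s\|+\|u-h/s\|-2 .$$

By (2.1), $\|u-u'\|\le K_1(\|h\|/t)^{p/q}$. Finally, $y'-y=h+t(u-u')+(t-t')u'$, so (4.2) yields

$$(1-L)\|y'-y\|\le2\|h\|+t\|u-u'\|.$$

This proves (4.1). ∎

**Corollary 4.2.** *Let the norm, $G$, and $L$ be as above. If $f$ is proper, lsc, convex, and $L$-Lipschitz on its domain, then $\Pi_f$ is single-valued on $X$ and*

$$\|\Pi_f(x')-\Pi_f(x)\|\le K\big(\|x'-x\|+\operatorname{dist}(x,\operatorname{dom}f)^{1-p/q}\|x'-x\|^{p/q}\big),$$

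*where $K$ depends only on $L$ and the norm.*

*Proof.* The space is reflexive and $f+\|x-\cdot\|$ is coercive, so there is $y\in\Pi_f(x)$. This inclusion means that $\partial f(y)\cap\partial\|\cdot\|(x-y)\ne\emptyset$, a condition that is unchanged when $x-y$ is doubled. Thus Proposition 4.1 applies with $\lambda=1$.

For $v\in\operatorname{dom}f$ we have $\|x-y\|\le\|x-v\|+L\|v-y\|$. Hence $\|x-y\|\le\frac{1+L}{1-L}\operatorname{dist}(x,\operatorname{dom}f)$, and the estimate follows from (4.1). ∎

## 5. From a monotonicity inequality to a renorming

Let $Y$ be an infinite-dimensional Banach space, let $F:Y\to\mathbb R$ be continuous and convex, and let $\alpha,\beta\ge1$. We call $F$ *$(\alpha,\beta)$-monotone* on a set $V$ if for some $c>0$

$$\langle v^*-y^*,v-y\rangle\ge c\,\|v^*-y^*\|^\alpha\|v-y\|^\beta \tag{5.1}$$

for all $y,v\in V$, $y^*\in\partial F(y)$, and $v^*\in\partial F(v)$. For $\alpha=\beta=1$ this is the $\delta$-monotonicity of $\partial F$ studied in [10]. The inequality lets us compare second differences in different directions at one point.

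**Lemma 5.1.** *Let (5.1) hold on $B(z,\|e\|)$, and let $\|d\|\le a\le\|e\|/8$. If $\Delta F(z,d)>2\Delta F(z,e)$, then*

$$c\Big(\frac{\Delta F(z,d)}{8a}\Big)^{\alpha-1}\Big(\frac{\|e\|}4\Big)^\beta\le4a .$$

*Proof.* Take $z^*\in\partial F(z)$ and put $g(w)=F(z+w)-F(z)-\langle z^*,w\rangle\ge0$. Changing the sign of $d$ if necessary, we have

$$h:=g(d)\ge\tfrac12\Delta F(z,d)>g(\pm e).$$

Let $w=\frac12e+2d$ and $w^*\in\partial g(w)$. Since $d$ is the midpoint of $w$ and $-\frac12e$, we get $g(w)>h>g(e)$. Hence $\langle w^*,e-w\rangle<0$. As $e-w=w-4d$, it follows that

$$h<g(w)\le\langle w^*,w\rangle<4\langle w^*,d\rangle\le4a\|w^*\|.$$

Also $\|e\|/4\le\|w\|\le\|e\|$. Thus (5.1) gives $c\|w^*\|^{\alpha-1}(\|e\|/4)^\beta\le4a$, where $\|w^*\|\ge\Delta F(z,d)/(8a)$. ∎

Put $\psi_F(z,a):=\sup_{\|d\|\le a}\Delta F(z,d)$. For $z^*\in\partial F(z)$ we have

$$0\le F(z+d)-F(z)-\langle z^*,d\rangle\le\psi_F(z,\|d\|). \tag{5.2}$$

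Second differences do not change when an affine function is subtracted, so (5.2) implies

$$\psi_F(v,2a)\le2\psi_F(z,3a)\qquad\text{if }\|v-z\|\le a. \tag{5.3}$$

In a space that is not $r$-smoothable, a convex function growing in all directions must have large second differences somewhere. The next lemma provides one measure that detects them at many scales at once. Its constants do not deteriorate as $r\downarrow p(Y)$, which will allow us to reach the critical exponent.

**Lemma 5.2.** *Let $1<p<r$ and $R=2\cdot4^{p'}$, and assume that $Y$ is not $r$-smoothable. For every $\varepsilon>0$ there is a finitely supported positive measure $\pi$ on $R\mathbb B_Y$, of mass at most $1$, with the following property.*

*Let $F:Y\to[0,\infty)$ be convex and $1$-Lipschitz, with $F(0)=0$ and $F\ge\kappa>0$ on the sphere of radius $\frac14$. Then*

$$\int\psi_F(y+z,3a)\,d\pi(z)\ge\frac\kappa8\Big(\frac a2\Big)^r\qquad\text{whenever }\ \|y\|\le\frac\kappa4,\ \ \varepsilon\le a\le\frac\kappa4. \tag{5.4}$$

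*Proof.* Consider dyadic martingales $M_k=\sum_{j\le k}\epsilon_jv_j$, where the $\epsilon_j$ are independent symmetric signs and $v_j\in Y$ depends on $\epsilon_1,\dots,\epsilon_{j-1}$. Let $(\mathcal F_k)$ be the filtration of the signs and $S(M)=\sum_j\|v_j\|^r$. Let $\lambda_n\le n$ be the least constant such that

$$\mathbb E\|M_n\|\le\lambda_n(\mathbb ES(M))^{1/r}$$

for all dyadic martingales of length $n$.

The nondecreasing sequence $(\lambda_n)$ is unbounded. Indeed, suppose otherwise and, following [17], define

$$\Phi(x)=\sup_{n,M}\big(\mathbb E\|x+M_n\|-\mathbb ES(M)\big).$$

This function is finite, convex, and $1$-Lipschitz, and $\Phi(x)\ge\|x\|$. Joining two martingales by a first step $\pm e$ shows that $\Delta\Phi(x,e)\le2\|e\|^r$. Lemma 2.1, applied on a large ball, then makes $Y$ $r$-smoothable, a contradiction.

Choose $n$ with $(\lambda_n\varepsilon)^r\ge R$ and put $A_k=\lambda_n^r\sum_{j\le k}\|v_j\|^r$. For every dyadic martingale of length $n$ and all stopping times $\sigma\le\tau\le n$,

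$$\big[\mathbb E(\|M_\tau-M_\sigma\|\mid\mathcal F_\sigma)\big]^r\le\mathbb E(A_\tau-A_\sigma\mid\mathcal F_\sigma). \tag{5.5}$$

This is the definition of $\lambda_n$ applied on each atom of $\mathcal F_\sigma$.

Choose $M$ with $\mathbb EA_n=1$ and $\frac34\le\mathbb E\|M_n\|\le1$. Let $\zeta$ be the first $k<n$ with $\|M_k\|\ge R$ or $\|v_{k+1}\|>\varepsilon$, and let $\zeta=n$ if there is none. This is a stopping time, and the inequalities of Doob and Markov give $\mathbb P(\zeta<n)\le2/R$. By (5.5) and Hölder's inequality,

$$\mathbb E\|M_n-M_\zeta\|\le(2/R)^{1/r'}\le\tfrac14 .$$

Replace $M$ by the martingale stopped at $\zeta$. Then $\mathbb E\|M_n\|\ge\frac12$, $\mathbb EA_n\le1$, and every nonzero step has norm at most $\varepsilon$ and starts in $R\mathbb B_Y$. Define

$$\pi=\mathbb E\sum_{k<n}(A_{k+1}-A_k)\,\delta_{M_k}.$$

Let $F,y,a$ be as in the statement. Convexity gives $F(w)\ge\kappa(4\|w\|-1)$ for all $w$. Hence $\mathbb EF(M_n)\ge\kappa$, and

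$$\mathbb EF(y+M_n)-F(y)\ge\kappa/2 . \tag{5.6}$$

Let $\tau_l$ be the exit times of $M$ at radius $a$, so that $\|V_l\|\le2a$. Put

$$m_l=\mathbb E(\|V_l\|\mid\mathcal F_{\tau_l}),\qquad D_l=\mathbb E\big(F(y+M_{\tau_{l+1}})-F(y+M_{\tau_l})\mid\mathcal F_{\tau_l}\big).$$

The left side of (5.6) equals $\mathbb E\sum_lD_l$, and only indices with $\tau_l<n$ contribute. Call such an index *short* if $m_l<a/2$.

For a short index, $\tau_{l+1}=n$ with conditional probability at least $\frac12$. The events $\{\tau_l<n=\tau_{l+1}\}$ are disjoint, so the expected number of short indices is at most $2$. Since $D_l\le m_l$, short indices contribute at most $a\le\kappa/4$ to (5.6).

For the other indices, (5.2) and (5.5) give

$$D_l\le\psi_F(y+M_{\tau_l},2a)\le(2/a)^r\,\psi_F(y+M_{\tau_l},2a)\,\mathbb E(A_{\tau_{l+1}}-A_{\tau_l}\mid\mathcal F_{\tau_l}).$$

By (5.3), $\psi_F(y+M_{\tau_l},2a)\le2\psi_F(y+M_k,3a)$ for $\tau_l\le k<\tau_{l+1}$. Summing and taking expectations, we obtain

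$$\frac\kappa4\le2\Big(\frac2a\Big)^r\int\psi_F(y+z,3a)\,d\pi(z),$$

which is (5.4). ∎

**Theorem 5.3.** *Let $Y$ be superreflexive, $p=p(Y)$, $1\le\alpha<p'$, and $\beta\ge1$. Let $F:Y\to[0,\infty)$ be convex and Lipschitz, with $F(0)=0$ and with a positive infimum on every sphere about $0$. If $F$ is $(\alpha,\beta)$-monotone near $0$, then $Y$ is $s$-convexifiable, where*

$$\frac\alpha{p'}+\frac\beta s=1 .$$

*Proof.* Let $R$ be as in Lemma 5.2. After rescaling the variable and the values, $F$ is $1$-Lipschitz and satisfies (5.1) on $(R+2)\mathbb B_Y$. Let $\kappa\le\frac14$ be its infimum on the sphere of radius $\frac14$, and put $\gamma=\kappa/64$. Note that $s\ge p$.

For $0<\|e\|\le1$ put $a=\eta\|e\|^{s/p}$, where $0<\eta\le\min\{\frac1{24},\frac\kappa4\}$. We claim that, if the constant $\eta$ is small enough,

$$\psi_F(z,3a)\le2\Delta F(z,e)+\gamma a^p\qquad\text{for }\|z\|\le R+1. \tag{5.7}$$

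Otherwise some $d$ with $\|d\|\le3a$ satisfies both $\Delta F(z,d)>2\Delta F(z,e)$ and $\Delta F(z,d)>\gamma a^p$. Lemma 5.1, with $3a$ in place of $a$, then gives

$$\|e\|^\beta\le K_1a^{1-(p-1)(\alpha-1)}=K_1a^{p\beta/s}=K_1\eta^{p\beta/s}\|e\|^\beta ,$$

where $K_1$ depends only on $c,\gamma,\alpha,\beta$. This is impossible for small $\eta$, so the claim holds.

Take $r_k\downarrow p$ with $r_k>p$, and $\varepsilon_k\downarrow0$. Let $\pi_k$ be the corresponding measures from Lemma 5.2. The functions

$$\Phi_k(y)=\int F(y+z)\,d\pi_k(z)$$

are convex, $1$-Lipschitz, and pointwise bounded. Let $\Phi$ be a cluster point of this sequence for pointwise convergence. For $\|y\|\le\kappa/4$ and $0<\|e\|\le1$, inequalities (5.4) and (5.7) yield

$$2\Delta\Phi(y,e)\ge\frac\kappa8\Big(\frac a2\Big)^p-\gamma a^p\ge\gamma a^p=\gamma\eta^p\|e\|^s .$$

It remains to apply Lemma 2.1(a). ∎

## 6. The best Hölder exponent

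We now derive (5.1) from the behavior of projections. As in the three-dimensional example of [3], the test set is the convex hull of a convergent sequence. We write $\rho=\rho_G$. Recall that $z^*\in\partial\rho(z)$ means that $z^*\le\rho$ on $X$ and $\langle z^*,z\rangle=\rho(z)$.

**Lemma 6.1.** *Let $G$ be strictly convex and $0<\theta\le1$. Let $Y\subset X$ be a closed hyperplane through $0$, and let $z\notin Y$ satisfy $\partial\rho(z)=\{z^*\}$. Assume that $\Pi_C$ is $\theta$-Hölder at $z$ for every compact convex $C$ with $\Pi_C(z)=\{0\}$. Then there is $k\in\mathbb N$ such that*

$$k\langle v^*-z^*,w\rangle\ge\|(v^*-z^*)|_Y\|\,\|w\|^{1/\theta}$$

*for all $w\in Y$ with $\|w\|<1/k$ and all $v^*\in\partial\rho(z+w)$.*

*Proof.* Suppose that for each $k$ the inequality fails for some $w_k$ and $z_k^*\in\partial\rho(z+w_k)$. Put $\xi_k^*=z_k^*-z^*$ and $m_k=\langle\xi_k^*,w_k\rangle\ge0$. There is $h_k\in Y$ with

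$$\|h_k\|\le\frac3k\|w_k\|^{1/\theta},\qquad\langle\xi_k^*,h_k\rangle>3m_k .$$

Let $x_k=z+h_k$. Since $\langle\xi_k^*,z\rangle\le0\le\langle\xi_k^*,z+w_k\rangle$, we have

$$0\le\langle\xi_k^*,z+w_k\rangle\le m_k,\qquad\langle\xi_k^*,x_k\rangle>2m_k .$$

Both $\langle z^*,x_k\rangle$ and $\langle z^*,z+w_k\rangle$ tend to $\rho(z)>0$. So for large $k$ we can choose $t_k$ with

$$\frac{\langle z^*,x_k\rangle}{\langle z^*,z+w_k\rangle}<t_k<\frac{\langle z_k^*,x_k\rangle}{\langle z_k^*,z+w_k\rangle},\qquad t_k\to1.$$

The points $y_k=x_k-t_k(z+w_k)$ tend to $0$ and satisfy

$$\langle z^*,y_k\rangle<0<\langle z_k^*,y_k\rangle .$$

In the decomposition $X=\mathbb Rz\oplus Y$, the $Y$-component of $y_k$ is $h_k-t_kw_k$. Hence $\|y_k\|\ge c\|w_k\|$ for large $k$, with $c>0$, and

$$\|y_k\|/\|x_k-z\|^\theta\to\infty. \tag{6.1}$$

Because $\partial\rho(z)$ is a singleton, $z_k^*\to z^*$ weak$^*$. We can therefore pass to a subsequence such that, for all $j<k$,

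$$\langle z_k^*,y_j\rangle<0,\qquad\langle z_j^*,y_k\rangle<\langle z_j^*,y_j\rangle .$$

Let $C$ be the closed convex hull of $0$ and the points $y_k$. This set is compact. The functional $z^*$ attains its maximum over $C$ at $0$, and $z_k^*$ attains its maximum at $y_k$. For $y\in C$ we get

$$\rho(x_k-y)\ge\langle z_k^*,x_k-y\rangle\ge\langle z_k^*,x_k-y_k\rangle=\rho(x_k-y_k).$$

Thus $\Pi_C(x_k)=\{y_k\}$, and in the same way $\Pi_C(z)=\{0\}$. Now (6.1) contradicts the assumption. ∎

**Proposition 6.2.** *Let $G$ be a strictly convex dynamics, $0<\theta\le1$, and $U\subset X$ a nonempty open set. Assume that $\Pi_C$ is $\theta$-Hölder at $x$ whenever $x\in U$ and $C$ is a compact convex set with $\Pi_C(x)=\{0\}$. Then $(\mathrm H_\theta)$ holds.*

*Proof.* We may assume that $X$ is separable. Indeed, by compactness of the Banach–Mazur compacta, some separable closed subspace $X_0$ meets $U$ and contains a $2$-isomorphic copy of every finite-dimensional subspace of $X$. The assumption passes to $G\cap X_0$, while (2.2) and (2.3) pass from $X_0$ to $X$.

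Fix $x_0\in U\setminus\{0\}$ and a closed hyperplane $Y$ through $0$ with $x_0\notin Y$. The function $F(y)=\rho(x_0+y)$ is Lipschitz and strictly convex on $Y$. Its subgradients are the restrictions of those of $\rho$. A subgradient of $\rho$ at $x_0+y$ is determined by its restriction, because its value at $x_0+y$ is prescribed. It suffices to prove $(\mathrm H_\theta)$ for $Y$.

*Step 1: $F$ is $(1,1/\theta)$-monotone on an open ball.* Let $\Gamma_k(y)$ be the set of $y^*\in\partial F(y)$ such that

$$k\langle v^*-y^*,v-y\rangle\ge\|v^*-y^*\|\,\|v-y\|^{1/\theta}\qquad\text{whenever }\|v-y\|<1/k,\ v^*\in\partial F(v).$$

These sets are convex and uniformly bounded. Since the dual norm is weak$^*$ lsc, the graph of $\Gamma_k$ is norm$\times$weak$^*$ closed. Hence $E_k=\{y:\Gamma_k(y)\neq\emptyset\}$ is closed.

By Mazur's theorem [6], $F$ is Gâteaux differentiable on a residual set. Lemma 6.1 shows that $\bigcup_kE_k$ contains every point of this set near $0$. By Baire's theorem, some $E_k$ contains an open ball $V$ of diameter less than $1/k$.

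We claim that $\Gamma_k=\partial F$ on $V$. Otherwise there are $y\in V$, $y^*\in\partial F(y)$, and $w\in Y$ with $\langle y^*,w\rangle>\max\langle\Gamma_k(y),w\rangle$. For small $t>0$ pick $y_t^*\in\Gamma_k(y+tw)$. Monotonicity of $\partial F$ gives $\langle y_t^*,w\rangle\ge\langle y^*,w\rangle$. But a weak$^*$ cluster point of $y_t^*$ as $t\downarrow0$ lies in $\Gamma_k(y)$, a contradiction.

After a translation, $0\in V$. Lemma 5.1 with $\alpha=1$ gives $\eta>0$ such that

$$\Delta F(y,d)\le2\Delta F(y,e)\qquad\text{if }B(y,\|e\|)\subset V\text{ and }\|d\|\le\eta\|e\|^{1/\theta}. \tag{6.2}$$

*Step 2: $Y$ is superreflexive.* Fix $d\ne0$ with $B(0,3\|d\|)\subset V$ and put $F_1(y)=\int_{-1}^1F(y+td)\,dt$. Let $y$ and $e$ be small, and put $s=\eta\|e\|^{1/\theta}/\|d\|\le\frac12$. The second derivative of $t\mapsto F(y+td)$ is a positive measure $\mu$, and

$$\Delta F(y+td,sd)=\int(s-|t-t'|)_+\,d\mu(t').$$

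The same formula with $t=0$ and $\frac12$ in place of $s$ gives $\Delta F(y,d/2)\le\frac12\mu([-\frac12,\frac12])$. So by (6.2),

$$\Delta F_1(y,e)\ge\frac12\int_{-1}^1\Delta F(y+td,sd)\,dt\ge\frac{s^2}2\,\mu\big([-\tfrac12,\tfrac12]\big)\ge s^2\,\Delta F(y,d/2).$$

By strict convexity and continuity, $\Delta F(y,d/2)$ is bounded away from zero for $y$ near $0$. Lemma 2.1(a) shows that $Y$ is $(2/\theta)$-convexifiable.

*Step 3: a function and its conjugate.* Since $Y$ is reflexive, $F$ is Fréchet differentiable at some $y_0\in V$ [6]. Put

$$g(w)=F(y_0+w)-F(y_0)-\langle F'(y_0),w\rangle .$$

Then $g(w)=o(\|w\|)$ as $w\to0$, and $g(w)>0$ for $w\neq0$.

We claim that $g$ has a positive infimum on every sphere about $0$. By convexity it suffices to treat small radii $b$. Suppose that $\|w_j\|=b$ and $g(w_j)\to0$. Then $g(w_j/2)\to0$ and $\Delta g(w_j/2,w_j/2)\to0$. By (6.2), $g(w_j/2\pm d)\to0$ for some fixed $d\neq0$. Let $w$ be a weak cluster point of $(w_j/2)$. Weak lower semicontinuity gives $g(w+d)=g(w-d)=0$, which is impossible. This proves the claim.

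Fix $b>0$ with $B(y_0,b)\subset V$ and define on $Y^*$

$$\widehat g(w^*)=\max_{\|w\|\le b}\big(\langle w^*,w\rangle-g(w)\big).$$

This function is convex, Lipschitz, and nonnegative, with $\widehat g(0)=0$. Since $g(w)=o(\|w\|)$, it has a positive infimum on every sphere about $0$. Its subgradients at $w^*$ are the maximizers $w$. If $b\|w^*\|<\inf_{\|w\|=b}g(w)$, every maximizer satisfies $\|w\|<b$, and hence $w^*\in\partial g(w)$. By Step 1, $\widehat g$ is $(1/\theta,1)$-monotone near $0$.

*Step 4: the exponents.* Let $p=p(Y)$ and $q=q(Y)$. Theorem 5.3, applied to $g$ with $(\alpha,\beta)=(1,1/\theta)$, shows that $Y$ is $(p/\theta)$-convexifiable. Thus $\theta\le p/q$. If this inequality is strict, then $(\mathrm H_\theta)$ holds with admissible exponents close to $p$ and $q$.

Suppose that $\theta=p/q$. We have just shown that $Y$ is $q$-convexifiable. By duality $p(Y^*)=q'$, and $1/\theta<q$ because $p>1$. So Theorem 5.3 applies to $\widehat g$ with $(\alpha,\beta)=(1/\theta,1)$. It shows that $Y^*$ is $s$-convexifiable, where

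$$\frac1s=1-\frac1{\theta q}=\frac1{p'}.$$

Hence $Y$ is $p$-smoothable, and $(\mathrm H_\theta)$ holds. ∎

We can now state the main result.

**Theorem 6.3.** *For an infinite-dimensional real Banach space $X$ and $0<\theta\le1$, the following are equivalent.*

(a) *There are $1<p\le2\le q<\infty$ with $p/q\ge\theta$ such that $X$ has an equivalent $p$-smooth norm and an equivalent $q$-convex norm.*

(b) *There are a symmetric dynamics $G$ and constants $K_L$, $0\le L<1$, with the following property. If $f$ is proper, lsc, convex, and $L$-Lipschitz on its domain with respect to $\rho_G$, then $\Pi_f$ is single-valued on $X$ and*

$$\|\Pi_f(x')-\Pi_f(x)\|\le K_L\|x'-x\|^\theta\qquad\text{whenever }\operatorname{dist}(x,\operatorname{dom}f)\le1,\ \|x'-x\|\le1 .$$

(c) *There is a dynamics $G$ such that, for every nonempty compact convex set $C$, the projection $\Pi_C$ is single-valued and $\theta$-Hölder at each point of $X$.*

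*Proof.* Assume (a), and let $G$ be the unit ball of the norm given by Theorem 3.2. Corollary 4.2 yields (b). Applied to indicator functions, it also yields (c).

Conversely, under either (b) or (c) the dynamics is strictly convex. It satisfies the assumption of Proposition 6.2 with $U=\operatorname{int}\mathbb B_X$, and (a) follows. ∎

Call $\theta\in(0,1]$ *attainable* in $X$ if these equivalent conditions hold.

**Corollary 6.4.** *Let $X$ be an infinite-dimensional real Banach space.*

(a) *Some exponent is attainable if and only if $X$ is superreflexive.*

(b) *In that case the supremum of the attainable exponents is $p(X)/q(X)$. It is attainable if and only if $X$ is both $p(X)$-smoothable and $q(X)$-convexifiable.*

(c) *The exponent $1$ is attainable if and only if $X$ is isomorphic to a Hilbert space.*

(d) *Let $\theta\in(0,1]$ be unattainable and let $G$ be any strictly convex dynamics. Then for each $x$ in a dense subset of $X$ there is a compact convex set $C$ such that $\Pi_C(x)=\{0\}$ and $\Pi_C$ is not $\theta$-Hölder at $x$.*

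*Proof.* Assertions (a) and (b) restate condition (a) of Theorem 6.3. For $\theta=1$ that condition forces $p=q=2$. Then (2.2) and (2.3) give type $2$ and cotype $2$, so (c) follows from Kwapień's theorem [11]. Assertion (d) is Proposition 6.2. ∎

In particular, the Hilbert structure assumed in [9, Theorem 5.2] is necessary up to isomorphism, even if one asks only for pointwise Lipschitz estimates for compact convex targets.

We close with three examples.

* If $X$ is an infinite-dimensional space $L_r$ with $1<r<\infty$, then $p(X)=\min\{r,2\}$ and $q(X)=\max\{r,2\}$. So no dynamics improves on the exponent $\min\{r/2,\,2/r\}$ given by the usual unit ball.
* If $X=\ell_r\oplus\ell_s$ with $1<r<2<s<\infty$, then the best exponent is $r/s$. It is strictly smaller than the best exponent of either summand.
* Let $X$ be the $\ell_2$-sum of the spaces $\ell_{r_n}^{k_n}$, where $r_n\downarrow2$ and $k_n^{1/2-1/r_n}\to\infty$. Then $p(X)=q(X)=2$, but $X$ is not isomorphic to a Hilbert space. Here every $\theta<1$ is attainable, while $\theta=1$ is not.
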